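\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Selfish Drivers and GUE Statistics in a Model for the Cuernavaca Bus System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an infinite bus line on which the buses may not meet. From day to day each driver tries uniformly random changes of his passing times, all drivers at the same rate, and keeps the changes that raise his income. Suppose that the initial timetable is stationary and ergodic, and that its gaps have finite mean and integrable logarithm. We prove that the timetable converges in distribution to the bead process with the same mean headway and mean travel time. In particular, the arrival times at every checkpoint converge to the sine process of random matrix theory.
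\end{abstract}

\maketitle

\section{Introduction}

In Cuernavaca, Mexico, the buses belong to their drivers and nobody imposes a schedule. A driver earns the fares of the passengers who have gathered since the previous bus went by, and he employs observers at checkpoints to tell him when that was. Krb\'alek and \v{S}eba~\cite{KS} recorded the arrivals at one point of the route. They found that the spacing distribution, and the number variance up to about three mean spacings, agree with those of the Gaussian Unitary Ensemble (GUE).

Baik, Borodin, Deift and Suidan~\cite{BBDS} modeled the buses by independent Poisson walkers conditioned never to meet. The arrival times then form a Jacobi ensemble, whose bulk limit is the sine process. The conditioning, however, is imposed from outside. It makes the speed of each bus depend on the positions of all the others, and income plays no part in it. As those authors point out, a real driver interacts only with the two adjacent buses. This leaves open whether self-interest and local information can produce GUE by themselves.

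We show that they can. We keep the rule of~\cite{BBDS} that buses may not meet, but we condition on nothing. Instead we use the fact that the route is driven again and again. From time to time a driver considers a uniformly random new passing time at one checkpoint, and he adopts it if it is feasible and raises his income. For this he needs only his own times and those of the two adjacent buses at nearby checkpoints. His earnings at a checkpoint may be any strictly increasing function of the time since the previous bus.

Our main result is that this rule leads to GUE from \emph{every} stationary ergodic initial timetable whose gaps have finite mean and integrable logarithm. The timetable converges in distribution to Boutillier's bead process~\cite{Bou} with the same mean headway and mean travel time. The arrivals at each checkpoint therefore converge to the sine process, with no averaging over days and no local unfolding. In the limit, any finite part of the timetable, given the rest, has the law of conditioned Poisson walkers. Thus the postulate of~\cite{BBDS} comes out as a consequence. The initial timetable may be perfectly regular, or have independent headways, or have correlations that decay arbitrarily slowly.

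The model is an idealization, and we use that all drivers revise at the same rate with uniform proposals. We obtain no rate of convergence. We prove that the number of arrivals in an interval converges in distribution, and make no claim about its moments.

Section \ref{S2} defines the model. Section \ref{S3} derives the long time limit from three lemmas on a circular route, and the main theorem is stated at the end of that section. The three lemmas are proved in Section \ref{S4}.

Other explanations of the observations have been proposed. Baik and Suidan~\cite{BS} treat more general walks, still conditioned not to meet. Warcho{\l}~\cite{War} studies an agent-based model numerically. Carmona, Cerenzia and Palmer~\cite{CCP} realize Dyson Brownian motion as the Nash equilibrium of a game, in which the equilibrium drift of each player involves all the others. Our rule is of the kind known in game theory as better-reply dynamics~\cite{FM}.

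The starting point of our analysis is that this rule is a continuous version of the $(2+1)$-dimensional growth process of Borodin and Ferrari~\cite{BF}. They found its local statistics for one exactly solvable initial condition. Toninelli~\cite{Ton} proved that the dimer Gibbs measures are stationary for the lattice process, and hydrodynamic limits are proved in~\cite{LeT}. The entropy method of Holley and K\"unsch~\cite{Hol,Kun}, used for a reversible tiling dynamics in~\cite{LaT}, identifies limits only as \emph{mixtures} of Gibbs measures. By itself it does not prevent the line from separating into ever larger regions of dense and sparse traffic. In one dimension, convergence to a single stationary measure from ergodic initial laws is known for queues~\cite{MP} and exclusion processes~\cite{BM}. Those proofs use couplings in which discrepancies are never created, and the natural coupling here does create them. We exclude phase separation by keeping the timetable, for all time, within a bounded distance of a second timetable of nearly maximal entropy. We know of no published theorem of this kind for an irreversible growth model in $2+1$ dimensions.

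Finally, we note that exact formulas enter only through the known description of the bead process. The proof of convergence rests on monotonicity and convex geometry.

\section{Basic Model}\label{S2}

Buses and checkpoints are labeled by $\Z$, and bus $i+1$ follows bus $i$. Let $t_i(x)$ be the time at which bus $i$ reaches checkpoint $x$. As in~\cite{BBDS}, a bus occupies $x$ until it reaches $x+1$, and two buses never occupy the same place:
\begin{equation}\label{order}
t_i(x)<t_i(x+1)<t_{i+1}(x).
\end{equation}
A family satisfying \eqref{order} is a \underline{timetable}. The \underline{headway} of bus $i$ at $x$ is $t_i(x)-t_{i-1}(x)$. At each checkpoint a driver earns a strictly increasing function of his headway there. This function may depend on the driver and on the checkpoint.

The timetable is revised in a second continuous time variable $\tau\ge0$, which we call the \underline{day}. Each pair $(i,x)$ carries an independent Poisson process of unit intensity on $\R\times(0,\infty)$. Its points $(s,\tau)$ are \underline{proposals}. On day $\tau$, driver $i$ replaces $t_i(x)$ by $s$ if this respects \eqref{order} and raises his income. So he accepts exactly the feasible delays. The timetable as a whole drifts to later times, and we study differences of times.

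It is convenient to write $t(v)=t_i(x)$ for the \underline{site} $v=(p,q)=(x+i,i)$. Let $e_1,e_2$ be the unit vectors, let $\one=e_1+e_2$, and order $\Z^2$ coordinatewise. A checkpoint is now a diagonal $p-q=x$, and \eqref{order} says that the \underline{gaps}
\[
g_j(v)=t(v+e_j)-t(v),\qquad j=1,2,
\]
are positive. Set
\[
r(v)=\min_j g_j(v),\qquad l(v)=\min_j g_j(v-e_j),\qquad I(v)=\big(t(v)-l(v),\,t(v)+r(v)\big).
\]
Then $I(v)$ is the interval of feasible values of $t(v)$. If $t^{v,s}$ denotes $t$ with $t(v)$ replaced by $s$, the generator is
\begin{equation}\label{gen}
\mathcal{L}F(t)=\sum_v\int_{t(v)}^{t(v)+r(v)}\big(F(t^{v,s})-F(t)\big)\,ds .
\end{equation}
Since the maximum and the minimum of two numbers add up to their sum,
\begin{equation}\label{face}
l(v+\one)-r(v)=g_1(v+e_2)-g_1(v)=g_2(v+e_1)-g_2(v).
\end{equation}

By the law of a random timetable we mean the law of its gaps. Convergence in distribution refers to finitely many gaps at a time. A limit may have zero gaps, and we call such a nondecreasing function a \underline{weak timetable}. A law is \underline{stationary} if it is invariant under the translations of $\Z^2$. Fix $0<a<1$ and put
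\[
a_1=a,\qquad a_2=1-a,\qquad \eta=\min(a_1,a_2),\qquad P(p,q)=a_1p+a_2q .
\]
A stationary timetable has \underline{slope} $a$ if $t(me_j)/m\to a_j$ almost surely for $j=1,2$. Then $\E g_j=a_j$, so the mean travel time is $a$ and the mean headway is $1$. Every stationary ergodic timetable with finite mean gaps has a slope once the unit of time is chosen suitably, and a change of that unit only rescales $\tau$. With $Q_N=\{0,\dots,N\}^2$, a timetable of slope $a$ satisfies
\begin{equation}\label{flat}
N^{-1}\max_{Q_N}|t-t(0)-P|\to0\quad\text{in probability}.
\end{equation}
Indeed, stationarity gives this on a grid of mesh $\epsilon N$, and monotonicity controls the sites in between.

Throughout the paper we assume that
\begin{equation}\label{hyp}
\text{the initial timetable is stationary, has slope $a$, and satisfies }\E\log^-r(0)<\infty ,
\end{equation}
where $\log^-y=\max(0,-\log y)$. The proposals are independent of it. Examples are $t_i(x)=i+ax$, and $t_i(x)=T_i+ax$ with $T_{i+1}-T_i-a$ independent exponential variables of mean $1-a$.

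We also need a \underline{circular} version of the model. For $N\ge3$, let $\Omega_N$ be the set of timetables for which $t-P$ has period $N$ in both coordinates. It is an open convex subset of $\R^{V_N}$, where $V_N=\{0,\dots,N-1\}^2$. The circular process uses the proposals of the sites in $V_N$, repeated periodically. It is a jump process with bounded rates and generator \eqref{gen}, summed over $V_N$. The \underline{local law} of a random $u\in\Omega_N$ is the law of $u(v+\cdot)$ with $v$ uniform in $V_N$. We write $\langle F\rangle_u$ for expectations under it. Note that $\langle g_j(0)\rangle_u=a_j$, so local laws are tight.

The next lemma is a version of Hammersley's bound on chains of Poisson points~\cite{Ham}.

\begin{lemma}\label{local}
Consider two processes with deterministic initial timetables. Suppose that each is either circular or has only finitely many active sites, the other sites being frozen. Suppose that the sites $(p,q)\ge0$ with $p+q<R$ are active in both, with the same initial times and the same proposals. If both initial timetables satisfy
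\begin{equation}\label{growth}
t(m\one)-t(0)\le Km\quad\text{for all }m\ge1,
\end{equation}
then the processes differ at the site $0$ on some day up to $\tau$ with probability at most
$2\sum_{m\ge R}(2Km\tau)^m/(m!)^2$.
\end{lemma}

\begin{proof}
Call the processes $t$ and $t'$. Suppose that $s=t(v)>t'(v)$ on some day, at one of the common sites. Then $s$ is not the initial value, so it is a proposal which $t$ accepted and $t'$ found infeasible. Just before that proposal, $t'(v+e_j)\le s<t(v+e_j)$ for some $j$, and we may repeat the argument at $v+e_j$. Start at $0$. After leaving the common sites, continue in the process $t$ by steps $e_1$, each time going back to the proposal which produced the current value. There are finitely many jump days, so after $m\ge R$ steps we meet an initial value. It is at most the initial value at $m\one$.

We have found $m$ proposals along an increasing lattice path from $0$. Their times increase and lie in a fixed interval of length $Km$. Their days strictly decrease and lie in $[0,\tau]$. The expected number of such chains is at most $2^m\frac{(Km)^m}{m!}\frac{\tau^m}{m!}$. This holds for periodic proposals too, because the days are distinct. Exchanging $t$ and $t'$ gives the factor $2$.
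\end{proof}

By the maximal ergodic inequality, \eqref{growth} fails with probability at most $1/K$, both under \eqref{hyp} and under any local law. Hence, as a finite set of active sites increases to $\Z^2$, the trajectory of each site over a bounded range of days almost surely stops changing. The limit defines the process $(t_\tau)_{\tau\ge0}$ on the infinite line. Each $t_\tau$ is a stationary timetable.

To approximate it by circular processes, normalize the initial timetable $t$ by $t(0)=0$. Let $\psi(v)$ be $\eta/2$ times the distance from $v$ to the boundary $\partial Q_N$, and set
\[
t^N=\min\big(P+\psi,\ \max(P-\psi,\,t)\big)\quad\text{on }Q_N .
\]
The functions $P\pm\psi$ have gaps at least $\eta/2$, and $t^N=P$ on $\partial Q_N$. So $t^N$ extends to an element of $\Omega_N$, and
\begin{equation}\label{room}
r^N(v)\ge\min(r(v),\eta/2),\qquad v\in V_N ,
\end{equation}
where $r^N$ refers to $t^N$. Let $t^N_\tau$ be the circular process started from $t^N$.

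\begin{lemma}\label{approx}
Fix $\tau$ and a finite set $B$, and let $v$ be uniform in $V_N$. As $N\to\infty$, the trajectories of $t^N$ on $v+B$ up to day $\tau$, measured from the initial time at $v$, converge in total variation to the corresponding trajectories of $t$ on $B$. In particular, the gaps of $t_\tau$ satisfy $\E g_j\le a_j$.
\end{lemma}

\begin{proof}
By \eqref{flat}, the two initial timetables agree on any fixed neighborhood of $v$ with probability tending to $1$. Give the two processes the same proposals there and apply Lemma \ref{local} at each site of $v+B$. Let $N$, then $R$, then $K$ tend to infinity. The last claim follows from Fatou's lemma.
\end{proof}

We now describe the limit. A stationary timetable is \underline{Gibbs} if, for every finite $B$, given the differences of the times outside $B$, the times in $B$ are uniformly distributed on the polytope allowed by \eqref{order}. The jump times of a Poisson walker are uniform given their number, so this is the conditional law in the model of~\cite{BBDS}.

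We use the following result of Boutillier~\cite{Bou}. For each $a\in(0,1)$ there is a translation invariant ergodic point process on $\Z\times\R$, the \underline{bead process}, with these properties. The points on adjacent lines interlace. Given the configuration outside a bounded region, the points inside are uniform subject to interlacing. The mean distance from a point to the next point on the following line is $a$, which is determined by his tilt parameter. The points on each line form the sine process, that is, the determinantal process with kernel
\[
\mathcal{K}(\xi,\rho)=\frac{\sin\pi(\xi-\rho)}{\pi(\xi-\rho)} .
\]
View the bead process from a typical point, that is, under its Palm measure. Join each point to the next point on the following line, and regard the resulting paths as buses. Palm measures are invariant under translation covariant bijections of the points, so we obtain a Gibbs timetable of slope $a$. We denote its law by $\nu_a$.

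\section{The Long Time Limit}\label{S3}

Write $|\cdot|$ for volume. Let $\Omega_N^0=\{t\in\Omega_N:t(0)=0\}$ and $Z_N=|\Omega_N^0|$. We shall often use two elementary facts:
\begin{gather}
\text{the increasing $k$-tuples in an interval of length $T$ have volume }T^k/k!\le e^T;\label{row}\\
\prod_{v\in V_N}\big[t(v),\,t(v)+r(v)\big)\subset\Omega_N\quad\text{for every }t\in\Omega_N.\label{box}
\end{gather}
Applying \eqref{box} to $P$ and \eqref{row} to each row gives $\eta^{N^2}\le Z_N\le e^{N^2}$. Choose an infinite set $\mathcal{S}$ of integers along which $N^{-2}\log Z_N$ converges, and call the limit $\sigma$. \emph{From now on the sizes $N$ and $L$ belong to $\mathcal{S}$.} For a random $u\in\Omega_N$, let $h(u)$ be the differential entropy of $u-u(0)\in\Omega_N^0$. Then $h(u)\le\log Z_N$. We call a sequence $u^N$ \underline{maximal} if $N^{-2}h(u^N)\to\sigma$, where $N$ may run through any infinite subset of $\mathcal{S}$.

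The following three lemmas are proved in Section \ref{S4}.

\begin{lemma}\label{rigid}
Let $\nu$ be the law of a Gibbs timetable of slope $a$. Then the local laws of every maximal sequence converge to $\nu$.
\end{lemma}

The uniform laws on $\Omega_N^0$ form a maximal sequence. So Lemma \ref{rigid} shows that $\nu_a$ is the only Gibbs law of slope $a$.

\begin{lemma}\label{shadow}
For every $\epsilon>0$ there is an $L$ with the following property. For all large $N$, the process $t^N_\tau$ can be coupled with a circular process $u^N_\tau$ so that, for every $\tau\ge0$,
\[
h(u^N_\tau)\ge N^2(\sigma-\epsilon)\qquad\text{and}\qquad N^{-2}\sum_{v\in V_N}|t^N_\tau(v)-u^N_\tau(v)|\le 2L .
\]
\end{lemma}

\begin{lemma}\label{prod}
Let $F$ be a continuous function of finitely many gaps with $|F|\le1$. Put
\[
G(t)=\frac1{1+|I(0)|}\int_{I(0)}\big(F(t^{0,s})-F(t)\big)\,ds
\]
and
\[
\Gamma_N(\tau)=N^{-2}\sum_{v\in V_N}\E\big[G(t^N_\tau(v+\cdot));\ v\text{ has moved by day }\tau\big].
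\]
Then $\int_0^\infty\Gamma_N(\tau)^2\,d\tau$ remains bounded as $N\to\infty$.
\end{lemma}

By Lemma \ref{approx} the laws of $t_\tau$ are tight. Let $t^*$ be the limit in distribution along any sequence of days tending to infinity. It is a stationary weak timetable with $\E g_j\le a_j$. We identify it in three steps: (a) it has slope $a$; (b) each of its times is uniform given all the others; (c) it is Gibbs.

\medskip
(a) Consider the bounded continuous functions
\[
F_m(t)=\sum_{j=1}^2\Big(a_j-\frac{t(me_j)-t(0)}m\Big)^+ .
\]
By convexity, $\langle F_{km}\rangle_u\le\langle F_m\rangle_u$ for every random $u\in\Omega_N$ and every integer $k\ge1$. Given $\gamma>0$, choose $m$ so that $F_m$ has mean less than $\gamma$ under $\nu_a$. There is an $\epsilon>0$ such that, for large $N$, the inequality $h(u)\ge N^2(\sigma-\epsilon)$ implies $\langle F_m\rangle_u\le2\gamma$. Otherwise some maximal sequence would contradict Lemma \ref{rigid}. With $L$ from Lemma \ref{shadow}, we get
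\[
\langle F_{km}\rangle_{t^N_\tau}\le\langle F_{km}\rangle_{u^N_\tau}+\frac{8L}{km}\le2\gamma+\frac{8L}{km}.
\]
The point is that $m$ and $L$ do not depend on $\tau$. By Lemma \ref{approx} the same bound holds for $\E F_{km}(t_\tau)$, and hence for $\E F_{km}(t^*)$.

By the ergodic theorem, $A_j=\lim_n t^*(ne_j)/n$ exists and $\E A_j\le a_j$. Letting $k\to\infty$ and then $\gamma\to0$ gives $\E(a_j-A_j)^+=0$. Therefore $A_j=a_j$ almost surely.

\medskip
(b) Take $F$ and $G$ as in Lemma \ref{prod}. The function $G$ is bounded, is continuous on weak timetables, and depends on finitely many sites. The jump rate $r(v)$, averaged over $V_N$, is always at most $1$. Hence the functions $\Gamma_N$ are Lipschitz in $\tau$, uniformly in $N$. By Lemma \ref{approx} they converge to
\[
\Gamma(\tau)=\E\big[G(t_\tau);\ 0\text{ has moved by day }\tau\big].
\]
So $\Gamma$ is Lipschitz and, by Fatou's lemma, square integrable. It follows that $\Gamma(\tau)\to0$.

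Until a site moves, its jump rate can only increase. Given the initial timetable, we therefore have
\begin{equation}\label{unmoved}
\mathbb{P}(v\text{ has not moved by day }\tau)\le e^{-\tau r(v)},
\end{equation}
with $r(v)$ evaluated on day $0$. Thus $\E G(t_\tau)\to0$, and $\E G(t^*)=0$ for every $F$. This says that the law of $t^*$, weighted by $|I(0)|/(1+|I(0)|)$, is unchanged when $t^*(0)$ is resampled uniformly in $I(0)$. By stationarity, whenever $|I(v)|>0$, the time $t^*(v)$ is uniform in $I(v)$ given the others.

\medskip
(c) We first show that $t^*$ has no zero gaps. By (b), almost surely $l(v)=0$ implies $|I(v)|=0$. This gives $r(v)=0$, and so $l(v+e_j)=0$ for some $j$. A zero gap would thus start an infinite increasing path on which $t^*$ is constant. This contradicts (a), because $a_1$ and $a_2$ are positive.

Now let $B$ be finite. The conditional law of the times in $B$ lives on a bounded open convex polytope, and it is invariant under resampling any one coordinate. Resampling all coordinates in turn shows that it has a density. This density is almost everywhere constant along lines in each coordinate direction. It is therefore constant on every box in the polytope, and hence constant. So $t^*$ is Gibbs.

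\medskip
By (a), (c) and Lemma \ref{rigid}, every limit $t^*$ has law $\nu_a$. This proves the first assertion of our main result.

\begin{theorem}
Suppose that the initial timetable is stationary, has slope $a\in(0,1)$, and satisfies $\E\log^-r(0)<\infty$. Then, as $\tau\to\infty$, the gaps of $t_\tau$ converge in distribution to those of the bead process $\nu_a$. In particular, at every checkpoint the following hold.
\begin{enumerate}
\item The sequence of headways converges in distribution to the sequence of spacings of the sine process, seen from a typical point.
\item For $s>0$, let $S_\tau(s)$ be the long run fraction of the headways on day $\tau$ that are at most $s$. Then $S_\tau(s)$ converges in probability to the Gaudin distribution function
\[
S(s)=1+\frac{d}{ds}\det(I-\mathcal{K})_{L^2(0,s)} .
\]
\item The time-stationary version of the arrival process converges in distribution to the sine process.
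\end{enumerate}
\end{theorem}

\begin{proof}
A headway is a sum of two gaps, which gives (1). For (2), let $S_{\tau,m}(s)$ be the fraction among $m$ consecutive headways. By the ergodic theorem and Jensen's inequality,
\[
\E|S_\tau(s)-S(s)|\le\E|S_{\tau,m}(s)-S(s)| .
\]
Let $\tau\to\infty$ using (1), and then $m\to\infty$ using the ergodicity of the sine process.

The time-stationary version is obtained by weighting the law by one headway and placing the origin uniformly in that headway. The mean headway is at most $1$ on every day, and it equals $1$ in the limit. So the weights are uniformly integrable, and (3) follows from (1).
\end{proof}

By ergodic decomposition, any stationary timetable whose gaps have finite mean and integrable logarithm converges to a mixture of rescaled bead processes. In particular, every law in this class that is invariant under the dynamics is such a mixture.

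\section{The Circular Bus Route}\label{S4}

It remains to prove Lemmas \ref{rigid}--\ref{prod}. Summing \eqref{face} over $V_N$ gives
\begin{equation}\label{balance}
\sum_{v\in V_N}l(v)=\sum_{v\in V_N}r(v),\qquad t\in\Omega_N .
\end{equation}
Hence $\int\mathcal{L}F=\int F\sum_v(l(v)-r(v))=0$ for every bounded function $F$ of the gaps, the integrals being over $\Omega_N^0$. So the circular process preserves Lebesgue measure on $\Omega_N^0$. This is the continuous form of Toninelli's observation~\cite{Ton}.

We shall use an inequality of Rogers and Shephard~\cite{RS}. Let $\mathcal{C}\subset\R^{n-d}\times\R^d$ be a convex body, let $\Pi\mathcal{C}$ be its projection to the first factor, and let $\mathcal{C}_y\subset\R^d$ be any fiber. Then
\begin{equation}\label{RS}
|\Pi\mathcal{C}|\,|\mathc{C}_y|\le\binom nd|\mathcal{C}| .
\end{equation}
Recall also that $\log\binom nd\le n\theta(d/n)$, where $\theta(x)=-x\log x-(1-x)\log(1-x)$ is concave and vanishes at $0$.

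Let $\delta>0$ be small and put $\kappa=\eta\delta/4$. We write $o_\delta(1)$ for quantities that depend only on $\delta$ and the fixed data and tend to $0$ with $\delta$. The \underline{core} of $Q_L$ consists of its sites at distance at least $\delta L$ from $\partial Q_L$. A function on a part of $Q_L$ is \underline{flat} if it is within $\kappa L$ of $P$. Let $W_L$ be the set of flat increasing functions on the core.

\begin{lemma}\label{W}
{\rm(i)} Any $y\in W_L$ and any flat nondecreasing function on $\partial Q_L$ have a common nondecreasing extension to $Q_L$.

{\rm(ii)} For all large $L\in\mathcal{S}$, we have $\log|W_L|\ge L^2(\sigma-6\delta)$.
\end{lemma}

\begin{proof}
(i) If a core site and a boundary site are comparable, their values of $P$ differ by at least $\eta\delta L>2\kappa L$. So the prescribed values respect the order. Give each remaining site the largest value prescribed at a smaller site.

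(ii) Let $m=\lfloor\kappa L/4\rfloor$. Divide $\Omega_L^0$ into convex cells according to the values of $\lfloor u(v)/m\rfloor$ at the sites of $V_L\cap m\Z^2$. The number of cells is bounded independently of $L$. So some cell $\mathcal{C}$ has $|\mathcal{C}|\ge cZ_L$, with $c>0$ independent of $L$. Fix $u^*\in\mathcal{C}$. By monotonicity, every $u\in\mathcal{C}$ satisfies
\begin{equation}\label{cell}
u^*(v-m\one)-m\le u(v)\le u^*(v+m\one)+m\quad\text{for all }v .
\end{equation}

For $z\in V_L$, the map $u\mapsto u(z+\cdot)-u(z)$ is an affine bijection of $\Omega_L^0$, and so it preserves volume. Let $\overline{\mathcal{C}}\subset\Omega_L^0$ be the Minkowski average of the $L^2$ images of $\mathcal{C}$. The Brunn--Minkowski inequality gives $|\overline{\mathcal{C}}|\ge|\mathcal{C}|$. An element of $\overline{\mathcal{C}}$ has the form $\bar u-\bar u(0)$, where $\bar u(v)=L^{-2}\sum_z u_z(z+v)$ and $u_z\in\mathcal{C}$. By periodicity, $L^{-2}\sum_zu^*(z+v)=P(v)+c^*$ for a constant $c^*$. Hence \eqref{cell} gives $|\bar u-P-c^*|\le2m$, and every element of $\overline{\mathcal{C}}$ is flat.

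Thus $\overline{\mathcal{C}}$ projects into $W_L$. The sites outside the core lie on at most $5\delta L$ rows and columns, and their values lie in $[0,L]$. By \eqref{row}, each fiber has volume at most $e^{5\delta L^2}$. So $|W_L|\ge cZ_Le^{-5\delta L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shadow}]
Given the initial timetable $t^N$, consider the convex set
\[
\mathcal{A}=\{u\in\Omega_N:\ t^N(v-L\one)\le u(v)\le t^N(v+L\one)\text{ for all }v\}.
\]
We first show that, if $L$ is large and then $N$ is large,
\begin{equation}\label{volA}
\E\log|\mathcal{A}|\ge N^2(\sigma-o_\delta(1)).
\end{equation}
Place $\lfloor N/L\rfloor^2$ translates $z+Q_L$ in $Q_N$ with disjoint interiors. Call one of them good if $t^N(z+\cdot)-t^N(z)$ is flat on $Q_L$. Let $J$ be the number of good squares, let $X$ be the union of their cores, and let $d$ be the number of sites in $V_N\setminus X$. By \eqref{flat} and the definition of $t^N$, we have $\E JL^2\ge(1-\delta)N^2$ and $\E d\le6\delta N^2$ for large $L$ and then large $N$.

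Project the closure of $\mathcal{A}$ to the coordinates in $X$. By Lemma \ref{W}(i), the projection contains a product of $J$ translates of $W_L$. Here we use that any nondecreasing filling of a square lies between its values at the two extreme corners, and so obeys the bounds defining $\mathcal{A}$. By \eqref{box}, the fiber through $t^N$ has volume at least $\prod_{v\notin X}r^N(v)$. Now \eqref{RS} and Lemma \ref{W}(ii) give
\[
\log|\mathcal{A}|\ge JL^2(\sigma-6\delta)-\sum_{v\in V_N\setminus X}\log^-r^N(v)-N^2\theta(d/N^2).
\]
By \eqref{hyp} and \eqref{room}, the variables $\log^-r^N(v)$ are uniformly integrable. So the sum has mean $o_\delta(1)N^2$. The same holds for the last term by concavity. This proves \eqref{volA}.

Given $t^N$, let $u^N_0$ be uniform on $\mathcal{A}$. On $\mathcal{A}$ the coordinate $u(0)$ ranges over an interval of length at most $2N$. So $u^N_0-u^N_0(0)$ has conditional density at most $2N/|\mathcal{A}|$. The dynamics preserves Lebesgue measure, and hence the same bound holds on every later day. Since entropy is concave,
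\[
h(u^N_\tau)\ge\E\log|\mathcal{A}|-\log2N\ge N^2(\sigma-\epsilon)
\]
if $\delta$ is small enough.

To couple the processes, let all sites on the diagonal $p-q=x$ share one set $\mathcal{N}_x$ of proposals, in both processes. We take $\mathcal{N}_x$ of period $N$ in the variable $s$, and $\mathcal{N}_{x+N}$ equal to $\mathcal{N}_x$ shifted by $aN$. On one period, $\mathcal{N}_0,\dots,\mathcal{N}_{N-1}$ are independent Poisson processes of unit intensity. The intervals $(t(v),t(v)+r(v))$ along a diagonal are disjoint, so each process still has generator \eqref{gen}.

A proposal $s$ replaces $t(v)$ by $\max(t(v),s)$ at every site of its diagonal at which $s<\min_jt(v+e_j)$. This map preserves the pointwise order of timetables and commutes with translation by $\one$. Therefore, on every day,
\[
t^N_\tau(v-L\one)\le u^N_\tau(v)\le t^N_\tau(v+L\one).
\]
The value $t^N_\tau(v)$ lies between the same two bounds, and their difference has average $2L$ over $V_N$.
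\end{proof}

We turn to Lemma \ref{rigid}. For a large class of random surfaces, Sheffield~\cite{She} proved by cluster swapping that the free energy minimizer of a given slope is unique. We give a direct argument based on Knothe's triangular maps~\cite{Kno}, written in the coordinates $l(v)$ of Stanley's transfer map~\cite{Sta}. For related convexity arguments see~\cite{Kla}, which uses square root coordinates on an orthant, and~\cite{EHL}, which treats the log-gas.

\begin{proof}[Proof of Lemma \ref{rigid}]
We begin with two properties of $\nu$. Let $\tilde u$ have law $\nu$, and mark the quantities derived from it with a tilde. The first property is that, almost surely,
\begin{equation}\label{contact}
\inf_k\tilde g_1(ke_2)=\inf_k\tilde g_2(ke_1)=0 .
\end{equation}
Let $\mu=\liminf_{k\to\infty}\tilde g_1(ke_2)$. It is determined by the times outside any finite set, and $\tilde g_1(0)\ge\mu$ by Poincar\'e recurrence. Replace $\tilde u(v)$ by $\max(\tilde u(v),\tilde u(e_1))$ for all $v\ge0$. This changes finitely many sites and gives a weak timetable with $g_1(0)=0$. So, with probability tending to $1$ as $B$ increases to $\Z^2$, the closure of the polytope of feasible times in $B$ contains a point with $g_1(0)=0$. In that case the Gibbs property gives positive conditional probability to arbitrarily small values of $\tilde g_1(0)$, which forces $\mu=0$. The argument for $\tilde g_2$ is the same.

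The second property is that some maximal sequence $\tilde u^N$, $N\in\mathcal{S}$, has local laws converging to $\nu$. Normalize $\tilde u(0)=0$. Given the values on $\partial Q_N$, the interior values are uniform on a convex polytope. If the boundary values are flat, the projection of the closed polytope to the core contains $W_N$, by Lemma \ref{W}(i). By \eqref{RS} and Lemma \ref{W}(ii), the core values then have conditional density at most
\begin{equation}\label{dens}
\exp\big(-N^2(\sigma-o_\delta(1))\big).
\end{equation}
Condition on the event that $\tilde u$ is flat on $Q_N$. Its probability tends to $1$ by \eqref{flat}, so a bound of the form \eqref{dens} still holds.

By Lemma \ref{W}(i), the core values extend to a nondecreasing function $b$ equal to $P$ on $\partial Q_N$. Extend $b-P$ periodically. Let $\xi$ be periodic and vanish on the core and at $0$, with independent uniform values in $[0,\eta)$ at the other sites of $V_N$. By \eqref{box},
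\[
\tilde u^N=(1-\delta)b+\delta(P+\xi)\in\Omega_N^0 .
\]
Its density is at most \eqref{dens} times $(1-\delta)^{-N^2}(\delta\eta)^{-5\delta N^2}$, which is again of the form \eqref{dens}. On the core its gaps are $(1-\delta)\tilde g_j+\delta a_j$. Letting $\delta\to0$ slowly as $N\to\infty$ gives the required sequence.

Now let $u^N$ be any maximal sequence, normalized by $u^N(0)=0$. We omit the superscripts $N$ until we pass to the limit. Order $V_N\setminus\{0\}$ so that the sites on the two axes come first and the others follow lexicographically. Take independent uniform variables $U_v$ on $(0,1)$. Generate $u(v)$ as the $U_v$-quantile of its conditional law given the earlier sites. Generate $\tilde u(v)$ in the same way, from the same variables.

Write $u'(v)=\partial u(v)/\partial U_v$. Almost surely this is the reciprocal of the conditional density at $u(v)$, so
\begin{equation}\label{ent}
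h(u)=\E\sum_v\log u'(v).
\end{equation}
The same formula holds for any vector whose coordinate at $v$ depends only on $U_v$ and the earlier variables, and is strictly increasing in $U_v$ with almost everywhere positive derivative.

We apply this to two averages of $u$ and $\tilde u$. The first is $z=(u+\tilde u)/2\in\Omega_N^0$. Since $z'\ge\sqrt{u'\tilde u'}$, the sequence $z$ is maximal. The second uses the mean
\[
M(\alpha,\beta)=\Big(\frac{\sqrt\alpha+\sqrt\beta}2\Big)^2\le\frac{\alpha+\beta}2,
\qquad\text{for which}\qquad
2\sqrt{\partial_\alpha M\,\partial_\beta M}=\cosh\Big(\frac14\log\frac\alpha\beta\Big).
\]
Set $y=z$ on the axes. At the other sites of $V_N$ define recursively
\[
y(v)=\max_jy(v-e_j)+M\big(l(v),\tilde l(v)\big).
\]
The maximum is a convex function, so $y\le z$ by induction. Extend $y-P$ periodically. By construction, $y$ increases along each edge that ends off the axes and their periodic copies. It increases along the remaining edges because $y\le z$, with equality at their upper ends. Hence $y\in\Omega_N^0$.

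Off the axes, the sites $v-e_j$ precede $v$. There we have
\[
y'=u'\,\partial_\alpha M+\tilde u'\,\partial_\beta M\ge\sqrt{u'\tilde u'}\,\cosh\Big(\frac14\log\frac l{\tilde l}\Big).
\]
So \eqref{ent} gives
\[
\log Z_N\ge h(y)\ge\frac{h(u)+h(\tilde u)}2+\sum_{v\text{ off the axes}}\E\log\cosh\Big(\frac14\log\frac{l(v)}{\tilde l(v)}\Big).
\]
Both sequences are maximal, so the sum is $o(N^2)$. Thus $l(v)/\tilde l(v)\to1$ in probability at a uniformly chosen site.

Pass to any subsequence along which the joint local law of the pair converges. The limit $(u,\tilde u)$ is a stationary pair of weak timetables. Its second member has law $\nu$, and $l=\tilde l$ everywhere. In particular, in every local limit of every maximal sequence, $l(0)$ has the law that it has under $\nu$. The reflection $t(v)\mapsto-t(-v)$ preserves maximality and exchanges $l$ and $r$. So in every such limit $r(0)$ has this same law as well.

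Apply the last statement to $u$, $\tilde u$ and $z$. The variables $r(0)$, $\tilde r(0)$ and $r^z(0)$ have one law, with finite mean. Also $r^z\ge(r+\tilde r)/2$, because the minimum is a concave function. Hence
\[
\E\sqrt{r^z(0)}\ge\E\sqrt{\tfrac12\big(r(0)+\tilde r(0)\big)}\ge\tfrac12\E\sqrt{r(0)}+\tfrac12\E\sqrt{\tilde r(0)}=\E\sqrt{r^z(0)} .
\]
Strict concavity of the square root gives $r=\tilde r$ everywhere.

By \eqref{face}, the difference $g_1(ke_2)-\tilde g_1(ke_2)$ is now independent of $k$. Since $g_1\ge0$, \eqref{contact} shows that it is nonnegative. But $\E g_1\le a_1=\E\tilde g_1$, so it vanishes. In the same way $g_2=\tilde g_2$. Thus $u$ has law $\nu$.
\end{proof}

The last lemma is an entropy production estimate in the manner of~\cite{Hol,Kun}. The initial timetable may be deterministic, and then its law stays singular on every day. We deal with this by giving the reference measure atoms whose weight decays.

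\begin{proof}[Proof of Lemma \ref{prod}]
Condition on the initial timetable $t^N$. Identify two elements of $\Omega_N$ if they differ by a constant in $N\Z$. For $0<w\le1$, let $\lambda_w$ be the measure induced on this quotient by
\[
\prod_{v\in V_N}\Big(ds+w\sum_{n\in\Z}\delta_{t^N(v)+nN}\Big).
\]
Every class has a representative whose coordinates all lie in $[0,2N)$. So, by \eqref{row}, the mass of $\lambda_w$ is at most $(3e^2)^{N^2}$. If $k$ denotes the number of coordinates that sit at atoms, then $\lambda_w=w^k\lambda_1$. Along the process, $k$ is almost surely the number of sites that have not moved.

Take $w=(1+\tau)^{-2}$. The forward equation has bounded coefficients, so the law of $t^N_\tau$ has a bounded density $\phi$ with respect to $\lambda_w$. Let $H(\tau)=\int\phi\log\phi\,d\lambda_w$. Then $H(0)=0$, and $H(\tau)\ge-N^2\log(3e^2)$ by Jensen's inequality. Moreover,
\[
H'(\tau)=\int\phi\,\mathcal{L}\log\phi\,d\lambda_w+\frac2{1+\tau}\,\E k .
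\]
(To justify the differentiation, mix the initial law with a small multiple of the normalized $\lambda_1$, which keeps $\phi$ bounded below on bounded ranges of days. Then remove it from the integrated inequality by Fatou's lemma.) Set
\[
D_v=\int d\lambda_w(t)\int_{t(v)}^{t(v)+r(v)}\Big(\sqrt{\phi(t^{v,s})}-\sqrt{\phi(t)}\Big)^2ds .
\]
The inequality $\alpha\log(\beta/\alpha)\le\beta-\alpha-(\sqrt\beta-\sqrt\alpha)^2$ gives
\[
\int\phi\,\mathcal{L}\log\phi\,d\lambda_w\le\int\mathcal{L}\phi\,d\lambda_w-\sum_vD_v .
\]
The interval $I(v)$ is shorter than $N$, so it contains at most one atom. Exchanging the order of integration in each coordinate and using \eqref{balance}, we get
\[
\int\mathcal{L}\phi\,d\lambda_w\le\int\phi\sum_v\big(l(v)+w-r(v)\big)\,d\lambda_w=wN^2 .
\]
Finally, $\E k\le\sum_ve^{-\tau r^N(v)}$ by \eqref{unmoved}, and $\int_0^\infty e^{-\tau\rho}(1+\tau)^{-1}d\tau\le1+\log(1+1/\rho)$ for $\rho>0$. Integrating in $\tau$, we obtain
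\begin{equation}\label{diss}
\int_0^\infty\sum_vD_v\,d\tau\le C\sum_{v\in V_N}\big(1+\log^-r^N(v)\big)
\end{equation}
with an absolute constant $C$.

Now take $N$ so large that the sites on which $G$ depends are distinct modulo $N$. Fix $v$. Regard $\phi$ and the translate of $F$ as functions of $t(v)$, and write $\int^{(v)}$ for integration of the other coordinates against $\lambda_w$. The event that $v$ has moved corresponds to the Lebesgue part of its coordinate. So, given $t^N$, the term of $\Gamma_N$ indexed by $v$ equals
\[
\int^{(v)}\frac1{1+|I(v)|}\iint_{s<s'\text{ in }I(v)}\big(\phi(s)-\phi(s')\big)\big(F(s')-F(s)\big)\,ds\,ds' .
\]
Factor $\phi(s)-\phi(s')$ into the difference and the sum of the square roots. We have
\[
\iint_{s<s'\text{ in }I(v)}\Big(\sqrt{\phi(s)}+\sqrt{\phi(s')}\Big)^2ds\,ds'\le2|I(v)|\int_{I(v)}\phi(s)\,ds .
\]
Hence the Cauchy--Schwarz inequality bounds the term by $2\sqrt{D_v}$ in absolute value. Averaging over $v$ and over $t^N$ gives $\Gamma_N^2\le4N^{-2}\E\sum_vD_v$. The lemma now follows from \eqref{diss}, \eqref{room} and \eqref{hyp}.
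\end{proof}

\end{document}
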